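# When Every Partition Works: A Sharp Threshold for Divide-and-Conquer Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer (DC) method splits $n$ samples evenly among $m$ machines, fits ridge regression on each machine, and averages the fits. Its generalization bounds assume that the split is random. We ask what happens when the split is chosen by an adversary who sees all the feature vectors, and we find that high dimension can take the place of randomness. For log-concave features with effective dimension $d_\gamma$, every partition has prediction error within a factor $1+\epsilon$ of the centralized in-sample risk, provided that $n=\tilde\Omega(md_\gamma/\epsilon)$ and $m\lesssim\sqrt{\epsilon d_\gamma}$. When the penalty is positive, the risks are averaged over the true coefficients. The limit on $m$ is optimal up to a constant.

For Gaussian least squares with $d/\rho$ samples per machine, we determine the worst case exactly. The largest risk ratio over all partitions is asymptotic to $\frac1{1-\rho}+c_\star(\rho)\,m^{2/(1-\rho)}/d$, with an explicit $c_\star(\rho)$. Hence all partitions are equally good if and only if $m=o(d^{(1-\rho)/2})$.

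## Introduction

We consider linear regression with a feature matrix $X=[x_1,\dots,x_n]^T\in\mathbb R^{n\times d}$ and responses $y=Xw_0+\xi$. The centralized empirical risk minimization (ERM) solution is

$$w_{\rm erm}=\operatorname*{argmin}_w\ \tfrac1n\|Xw-y\|^2+\gamma\|w\|^2. \tag{1}$$

When the rows are stored on $m$ machines, the DC method (Zhang, Duchi, and Wainwright 2013; 2015) solves (1) on each machine and averages the results, so it communicates only once. Wang (2019) studied when the prediction error $P_{\rm dc}$ of this average is at most $1+\epsilon$ times the in-sample risk $R_{\rm erm}$ of $w_{\rm erm}$.

That analysis assigns the rows to the machines uniformly at random. Yet one of its motivations is federated learning, where nobody controls the assignment. Rows may be grouped by location, sorted by a feature, or clustered by an earlier computation. Reshuffling them would transmit almost the whole data set, which is the cost that DC is meant to avoid.

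### Main Results

We ask: *does the DC method need a random partition at all?* We keep the pooled sample i.i.d. and take the maximum of $P_{\rm dc}$ over all balanced partitions. The maximizer may depend on $X$ arbitrarily, so the local samples need be neither independent nor identically distributed.

The answer depends on the number of machines. An adversary can spoil a few directions of each local Hessian, and the damage grows polynomially in $m$. The risk is a sum over all directions, so the damage is invisible until $m$ reaches a power of the dimension. We identify this power.

### Our Contributions

First, we prove a $1+\epsilon$ bound that holds for all partitions at once. It allows any covariance and any penalty, and it does not depend on the ambient dimension. Sorting the rows by an angle shows that its restriction on $m$ cannot be relaxed in general.

Second, we compute the worst-case risk of Gaussian least squares, including its leading constant, when the local sample size is proportional to $d$.

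Third, in the same setting and with known covariance, we show that $O(\log m)$ additional vectors per machine remove the adversary's advantage.

### Paper Organization

The next section fixes the notation and the model. We then state the results and compare them with earlier work. Two sections of analysis follow, one for the uniform bound and one for the exact worst case.

## Notation and Model Assumptions

Table 1: Frequently used symbols.

| Symbol | Meaning |
|---|---|
| $m\ge2$, $s=n/m$ | number of machines, local sample size |
| $M\succ0$ | second moment of the features |
| $D$ | $M(M+\gamma I)^{-1}$ |
| $d_\gamma$ | effective dimension $\operatorname{tr}D$ |
| $\rho$, $\beta$ | $d_\gamma/s$ and $2/(1-\rho)$ |

### Notation

A *block* is a subset of $[n]$ of size $s$. A *partition* $\Pi=(S_1,\dots,S_m)$ consists of $m$ disjoint blocks. Write $x_j=M^{1/2}z_j$ and $X=ZM^{1/2}$. A subscript $S$ on $X$, $Z$, $y$ or $\xi$ selects rows. Define

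$$H_S=\tfrac1{|S|}X_S^TX_S+\gamma I,\qquad B_S=\tfrac1{|S|}D^{1/2}Z_S^TZ_SD^{1/2},$$

$$G_S=(M+\gamma I)^{-1/2}H_S(M+\gamma I)^{-1/2}=I-D+B_S.$$

We drop the subscript when $S=[n]$. The eigenvalues of $G_S$ are $g_1(S)\le\dots\le g_d(S)$. The norm $\|\cdot\|$ is Euclidean or spectral.

### Model Assumptions

The $z_j$ are independent copies of a vector $z$ with $\mathbb E zz^T=I$. For some $b,v\ge1$ we assume the following.

- **(A1)** For every $k$ and every $Q\in\mathbb R^{d\times k}$ with orthonormal columns, $Q^Tz$ has a density bounded by $b^k$.
- **(A2)** For every symmetric $A$, $\operatorname{Var}(z^TAz)\le v\|A\|_F^2$.

Coherence enters through the event

$$\mathcal E=\Big\{\max_j z_j^TDz_j\le\tau d_\gamma\Big\},\qquad\tau\ge1.$$

Gaussian features satisfy the assumptions with $b=1$ and $v=2$, and have $\mathbb P(\mathcal E^c)\le ne^{-d_\gamma/2}$ for $\tau=4$. Every isotropic log-concave $z$ satisfies (A1) with a universal $b$, by the slicing theorem (Klartag and Lehec 2025), and (A2) with $v=8$ (Letwin 2026). For such $z$, Paouris' inequality gives $\mathbb P(\mathcal E^c)\le ne^{-\sqrt{d_\gamma}}$ with a universal $\tau$ (Adamczak et al. 2014).

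We assume $d_\gamma\ge1$ and $\rho\le\bar\rho<1$. The positive constants $c,C$ depend only on $b,v,\tau,\bar\rho$.

The noise $\xi$ is independent of $X$, with mean zero and covariance $\sigma^2I$. If $\gamma=0$, then $w_0$ is arbitrary. If $\gamma>0$, we use the random-effects model for which $\gamma$ is the optimal penalty: $w_0$ is independent of $(X,\xi)$ and $\mathbb Ew_0w_0^T=\frac{\sigma^2}{n\gamma}I$.

Two examples explain these choices.

- *Some anticoncentration is needed.* If $z$ is uniform on $\{\pm1\}^d$, at least half of the rows have the same product of their first two coordinates. Some block is then singular.
- *The partition must not know $w_0$ when $\gamma>0$.* Take standard Gaussian features and $m=2$, and split at the median of $|x^Tw_0|$. As $n\to\infty$, the local second moments along $w_0$ tend to $1\pm\alpha$ for a universal $\alpha\in(0,1)$. For fixed $\gamma$, the bias is multiplied by $(1-\alpha^2/(1+\gamma)^2)^{-1}$ in every dimension.

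## Main Results and Comparisons

### Divide-and-Conquer Method for Ridge Regression

Machine $i$ computes $\tilde w_i=\frac1sH_{S_i}^{-1}X_{S_i}^Ty_{S_i}$, and the driver returns $w_{\rm dc}=\frac1m\sum_i\tilde w_i$. With $X$ and $\Pi$ held fixed, let

$$P_{\rm dc}(\Pi)=\mathbb E\|M^{1/2}(w_{\rm dc}-w_0)\|^2,\qquad R_{\rm erm}=\tfrac1n\mathbb E\|X(w_{\rm erm}-w_0)\|^2.$$

Maximizing over $\Pi$ models an adversary who sees the features but not the responses.

### Summary of Main Results

Theorem 4 shows that, with high probability,

$$n\ge\frac{Cmd_\gamma}{\epsilon}\log\frac{2d_\gamma}\delta\ \text{ and }\ m\le c\sqrt{\epsilon d_\gamma}\quad\Longrightarrow\quad\max_\Pi P_{\rm dc}(\Pi)\le(1+\epsilon)R_{\rm erm}. \tag{2}$$

It also gives a partition with $P_{\rm dc}/R_{\rm erm}\ge cm^2/d_\gamma$, whenever $M$ has two eigenvalues larger than $Cm^\beta\gamma$.

Theorem 9 treats Gaussian features with $\gamma=0$ and $\rho=d/s$ converging in $(0,1)$. It shows that

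$$\max_\Pi\frac{P_{\rm dc}(\Pi)}{R_{\rm erm}}=(1+o(1))\left[\frac1{1-\rho}+c_\star(\rho)\frac{m^{2/(1-\rho)}}d\right],\qquad c_\star(\rho)=\frac{e^{\frac{3-\rho}{1-\rho}}\,\rho^{-\frac\rho{1-\rho}}}{(1-\rho)(3-\rho)}. \tag{3}$$

The first term is the ratio for a random partition. For example, with $s=2d$ the bracket is $2+\frac85e^5m^4/d$, and the transition occurs at $m\asymp d^{1/4}$.

### Related Works

Zhang, Duchi, and Wainwright (2015) and Lin, Guo, and Zhou (2017) proved rate-optimal bounds for DC. Wang (2019) gave a $1+\epsilon$ bound with $n=\tilde\Theta(m^2d_{\rm eff}/\epsilon^2+md+d/\epsilon^2)$, where $d_{\rm eff}$ is the empirical effective dimension and coherence factors are suppressed. Dobriban and Sheng (2020; 2021) found the exact high-dimensional risks, including the term $1/(1-\rho)$ in (3). These guarantees concern partitions chosen independently of the data.

The bound (2) covers all partitions and has a smaller sample requirement than that of Wang (2019). In exchange, it limits $m$, uses (A1) and (A2), and averages over $w_0$ when $\gamma>0$.

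For a given partition, the least-squares risk is a known trace functional of the local Hessians (Dobriban and Sheng 2021; L. Yang et al. 2026). We know of no earlier study of its maximum over the partitions of a random sample. Arjevani and Shamir (2015) let an adversary choose the local objectives themselves, and showed that a single round of short messages can then be useless. Carratino et al. (2021) partition by features, but predict with one local model instead of averaging.

The closest random matrix results concern erasure-robust frames. Fickus and Mixon (2012) and Y. Wang (2014) bounded the condition numbers of all large row submatrices of a Gaussian matrix. Shmalo (2026) found the exponential order of the least singular value of the worst square submatrix. X. Yang, Wen, and Shmalo (2026) and Wen, Häggblom, and Yang (2026) extended that result. These works study one extremal submatrix or one split in two. Formula (3) requires leading constants for a growing number of disjoint submatrices that together use every row, as well as control of their remaining eigenvalues.

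Several of our techniques are borrowed. Lemma 1 adapts the PAC-Bayesian approach to smallest eigenvalues (Oliveira 2016; Mourtada 2022). Lemma 7 combines planting (Achlioptas and Coja-Oghlan 2008) with a conditioned second moment for spiked models (Perry et al. 2018). Strengthening a second-moment argument by concentration, as in Lemma 8, goes back to Frieze (1990).

## Analysis of All Partitions

This section proves Theorem 4. We first control the spectra of all blocks simultaneously, and then translate that control into risk bounds.

### Analysis via Random Matrix Theories

Lemma 1 says that an adversary who shrinks $k$ directions of a block must divide its power among them.

**Lemma 1.** *With probability at least $1-e^{-s}$, either $\mathcal E$ fails or*

$$1/g_k(S)\le Cm^{\beta/k}\quad\text{for all blocks $S$ and all }k\in[d].$$

*Proof.* Fix $S$, $k$ and $t\in(0,\frac12]$. For $\Theta\in\mathbb R^{d\times k}$, let

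$$\psi(\Theta)=-\frac{\|Z_SD^{1/2}\Theta\|_F^2}{2t}+\frac s2\log\det(\Theta^TD\Theta)-\frac{sk}2\log(2\pi b^2t).$$

By (A1), the density of $\Theta^TD^{1/2}z$ is at most $b^k\det(\Theta^TD\Theta)^{-1/2}$. Hence $\mathbb Ee^{\psi(\Theta)}\le1$.

Let $\Omega=I-D+tD$, and let $\mu$ be the law of a matrix with $k$ independent $N(0,\frac ts\Omega^{-1})$ columns. Then $\Psi=\int e^\psi d\mu$ satisfies $\mathbb E\Psi\le1$.

Suppose that $\mathcal E$ holds and $g_k(S)\le t$. Choose $V\in\mathbb R^{d\times k}$ with orthonormal columns and $V^TG_SV\preceq tI$. Then

$$V^T\Omega V\preceq2tI,\qquad V^TDV\succeq\tfrac12I,\qquad\|Z_SD^{1/2}V\|_F^2\le skt.$$

Let $\mu'$ be the law of $V+\sqrt{t/s}\,N$, where $N$ is a standard Gaussian matrix. We need three estimates.

First, $1-x+tx\ge t^x$ on $[0,1]$, so $\log\det\Omega^{-1}\le d_\gamma\log(1/t)$. Since $\Omega\preceq I$,

$$\mathrm{KL}(\mu'\|\mu)\le\tfrac k2d_\gamma\log(1/t)+sk.$$

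Second, $\|Z_SD^{1/2}\|_F^2\le\tau sd_\gamma\le\tau s^2$ on $\mathcal E$, so

$$\mathbb E_{\mu'}\|Z_SD^{1/2}\Theta\|_F^2\le(1+\tau)skt.$$

Third, a scalar Gaussian $Y$ satisfies $\mathbb E\log|Y|\ge\log|\mathbb EY|-c_0$ for a universal $c_0>0$. Indeed, for mean one the left side is continuous in the variance, with limits $0$ and $+\infty$. A determinant is linear in each column, so we can apply this inequality one column at a time. Using also $\|D^{1/2}V\|\le1$, we get

$$\mathbb E_{\mu'}\log\det(\Theta^TD\Theta)\ge2\mathbb E_{\mu'}\log|\det(V^TD\Theta)|\ge-2k(c_0+\log2).$$

The variational inequality $\log\Psi\ge\mathbb E_{\mu'}\psi-\mathrm{KL}(\mu'\|\mu)$ now gives

$$\log\Psi\ge\tfrac{sk}2\big[(1-\rho)\log(1/t)-C_1\big]$$

for some $C_1=C_1(b,\tau)>0$. Take $t^{1-\rho}=e^{-C_1-6}m^{-2/k}$. By Markov's inequality,

$$\mathbb P\big(\mathcal E,\ g_k(S)\le t\big)\le e^{-3sk}m^{-s}.$$

Summing over $k\ge1$ and over the at most $(em)^s$ blocks proves the lemma. ∎

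**Lemma 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, either $\mathcal E$ fails or every block satisfies*

$$\|G_S-I\|_F^2\le C\Big(m+\rho d_\gamma\log\frac{2d_\gamma}\delta\Big).$$

*Proof.* We use the intrinsic matrix Chernoff bound (Tropp 2015, Theorem 7.2.1) in the following form. Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $L$, and let $\mathbb EY\preceq N$. Then

$$\mathbb P(\|Y\|\ge r)\le2\frac{\operatorname{tr}N}{\|N\|}e^{-r/L}\quad\text{for }r\ge e^2\|N\|+L.$$

Regard

$$\phi_j=D^{1/2}(z_jz_j^T-I)D^{1/2}\,\mathbf 1\{z_j^TDz_j\le\tau d_\gamma\}$$

as a vector in the space of symmetric matrices, and put $Y=\sum_j\phi_j\otimes\phi_j$. We have $\|\phi_j\|_F^2\le L:=(1+\tau)^2d_\gamma^2$, and (A2) gives $\|\mathbb EY\|\le nv$.

Let $N$ be $\mathbb EY$ plus $nv$ times a rank-one projection. Then $nv\le\|N\|\le2nv$ and $\operatorname{tr}N/\|N\|\le L+1$. Thus, with probability at least $1-\delta$,

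$$\|Y\|\le C\big(n+d_\gamma^2\log(2d_\gamma/\delta)\big).$$

On $\mathcal E$ we have $G_S-I=\frac1s\sum_{j\in S}\phi_j$. For symmetric $A$ with $\|A\|_F=1$, Cauchy–Schwarz gives $\langle A,G_S-I\rangle^2\le\frac1s\sum_{j\in S}\langle A,\phi_j\rangle^2\le\|Y\|/s$. ∎

### Analysis via Bias-Variance Decomposition

A single quantity controls both the cost of splitting and the gap between training and test error:

$$\Lambda(\Pi)=\frac1m\sum_{i=1}^m\operatorname{tr}\big(G_{S_i}^{-1}-I\big).$$

**Lemma 3.** *Let $\hat d=d-\gamma\operatorname{tr}H^{-1}$. Then $R_{\rm erm}=\sigma^2\hat d/n$, and every partition satisfies*

$$\frac{\sigma^2}{nm}\sum_i\operatorname{tr}\big(DG_{S_i}^{-1}B_{S_i}G_{S_i}^{-1}\big)\le P_{\rm dc}(\Pi)\le R_{\rm erm}+\frac{\sigma^2}n\Lambda(\Pi). \tag{4}$$

*Both inequalities are equalities if $\gamma=0$. On $\mathcal E$,*

$$\frac{d_\gamma}{1+\tau}-\Lambda(\Pi)\le\hat d\le(1+\tau)d_\gamma. \tag{5}$$

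*Proof.* Let $W=\frac1m\sum_iH_{S_i}^{-1}$. We have

$$w_{\rm dc}-w_0=-\gamma Ww_0+\frac1n\sum_iH_{S_i}^{-1}X_{S_i}^T\xi_{S_i}.$$

The second moment matrix of this vector is

$$\frac{\sigma^2}n\Big[\gamma W^2+\frac1m\sum_iH_{S_i}^{-1}(H_{S_i}-\gamma I)H_{S_i}^{-1}\Big].$$

For a single machine it equals $\frac{\sigma^2}nH^{-1}$, which gives $R_{\rm erm}$. Dropping the bias term gives the lower bound in (4).

Since $W^2\preceq\frac1m\sum_iH_{S_i}^{-2}$, we also have $P_{\rm dc}\le\frac{\sigma^2}n\operatorname{tr}(MW)$. Operator convexity of the inverse gives $W\succeq H^{-1}$, and so

$$\operatorname{tr}(MH^{-1})\le\operatorname{tr}(MW)=\Lambda+d-\gamma\operatorname{tr}W\le\Lambda+\hat d.$$

This proves (4). When $\gamma=0$, its two outer expressions coincide.

On $\mathcal E$ we have $\operatorname{tr}B\le\tau d_\gamma$. By Cauchy–Schwarz,

$$\operatorname{tr}(MH^{-1})=\operatorname{tr}(DG^{-1})\ge d_\gamma^2/\operatorname{tr}(DG)\ge d_\gamma/(1+\tau),$$

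which gives the lower bound in (5). For the upper bound, $G^{-1}\succeq2I-G$ gives

$$\hat d=d-\operatorname{tr}\big((I-D)G^{-1}\big)\le d_\gamma+\operatorname{tr}\big((I-D)(B-D)\big)\le(1+\tau)d_\gamma.\qquad∎$$

### Main Theorem

**Theorem 4 (All Partitions).** *Let $\epsilon,\delta\in(0,1)$ and $K=1+\|M\|/\gamma\in(1,\infty]$. With probability at least $1-2\delta-e^{-s}-\mathbb P(\mathcal E^c)$, statements (a) and (b) hold.*

*(a) Every partition satisfies*

$$P_{\rm dc}(\Pi)\le R_{\rm erm}+\frac{C\sigma^2}n\Big(\rho d_\gamma\log\frac{2d_\gamma}\delta+\min\{m^\beta,\ m+K\log m\}\Big).$$

*(b) The implication (2) is valid.*

*With probability at least $1-2v/n-e^{-s}-\mathbb P(\mathcal E^c)$, statement (c) holds.*

*(c) If the second largest eigenvalue of $M$ is at least $Cm^\beta\gamma$, then some partition has $P_{\rm dc}(\Pi)\ge c\,(m^2/d_\gamma)R_{\rm erm}$.*

*Proof.* (a) We work on $\mathcal E$ and on the events of Lemmas 1 and 2. Since $\frac1m\sum_iG_{S_i}=G$,

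$$\Lambda(\Pi)=\operatorname{tr}(I-G)+\frac1m\sum_i\sum_k\frac{(g_k(S_i)-1)^2}{g_k(S_i)}.$$

The first term is the average of the centered variables $d_\gamma-z_j^TDz_j$. They are at most $d_\gamma$ and have variance at most $vd_\gamma$. By Bernstein's inequality, their average is at most $v+2\rho\log(1/\delta)$ with probability at least $1-\delta$.

For the second term, let $k_0=\lceil\log m\rceil$. Lemma 1 gives $1/g_k\le C$ for $k>k_0$. For $k\le k_0$ we use $(g-1)^2/g\le1/g+(g-1)^2$. Thus every block satisfies

$$\sum_k\frac{(g_k-1)^2}{g_k}\le\sum_{k\le k_0}\frac1{g_k}+C\|G_S-I\|_F^2.$$

By Lemma 1, the sum on the right is at most $C(m^\beta+k_0m^{\beta/2})\le C'm^\beta$. It is also at most $k_0K$, because $G_S\succeq I-D\succeq I/K$. Lemma 2 now bounds $\Lambda$, and (4) gives the claim.

(b) The hypotheses of (2) imply $\rho\log m\le1$, so $m^\beta\le Cm^2$. With suitable constants in (2), the bound just proved gives $\Lambda\le\epsilon d_\gamma/(2+2\tau)$. By (5), $\Lambda\le\epsilon\hat d$, and (4) applies.

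(c) Let $E$ be the span of the top two eigenvectors of $M$. Project the vectors $D^{1/2}z_j$ onto $E$, sort them by angle modulo $\pi$, and cut the list into consecutive blocks. Block $i$ occupies an arc of length $\vartheta_i$, and $\sum_i\vartheta_i\le\pi$.

Let $u_i\in E$ be a unit vector perpendicular to the middle direction of this arc. Let $r_i$ be the mean squared length of the projections in the block. Then $u_i^TB_{S_i}u_i\le\vartheta_i^2r_i/4$. By (A2) and Chebyshev's inequality, $\frac1m\sum_ir_i\le3$ with probability at least $1-2v/n$.

The eigenvalue hypothesis and Lemma 1 give $D\succeq\frac12u_iu_i^T$ and $\|(I-D)u_i\|\,\|G_{S_i}^{-1}\|\le\frac12$. Since $B_SG_S^{-1}=I-(I-D)G_S^{-1}$, it follows that $u_i^TB_{S_i}G_{S_i}^{-1}u_i\ge\frac12$. By Cauchy–Schwarz,

$$\operatorname{tr}\big(DG_{S_i}^{-1}B_{S_i}G_{S_i}^{-1}\big)\ge\frac{(u_i^TB_{S_i}G_{S_i}^{-1}u_i)^2}{2u_i^TB_{S_i}u_i}\ge\frac1{2\vartheta_i^2r_i}.$$

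By the AM–GM inequality, the average of the right side over $i$ is at least $m^2/(6\pi^2)$. Now apply (4) and (5). ∎

## Analysis of the Worst Partition

This section proves Theorem 9, which shows in particular that the exponent $\beta$ in Theorem 4 is exact. Throughout the section,

$$z\sim N(0,I),\quad\gamma=0,\quad d\to\infty,\quad\rho=d/s\to\rho_\infty\in(0,1),\quad2\le m\le d^{O(1)}. \tag{6}$$

We write "w.h.p." for "with probability tending to one." Here $G_S=Z_S^TZ_S/s$, and Lemma 3 becomes

$$\frac{P_{\rm dc}(\Pi)}{R_{\rm erm}}=\frac1{md}\sum_i\operatorname{tr}G_{S_i}^{-1}. \tag{7}$$

Define

$$\kappa=e(1-\rho)^{-2}\rho^{-\rho/(1-\rho)},\qquad t_0=(1-\sqrt{\rho_\infty})^2/9.$$

The constant in (3) is $c_\star=\kappa e^\beta/(\beta+1)$.

### Reduction to the Smallest Eigenvalues

**Lemma 5.** *W.h.p. the following hold uniformly over all blocks $S$.*

*(i) $T_S:=\sum_k1/\max\{g_k(S),t_0\}=(1+o(1))\,d/(1-\rho)$.*

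*(ii) At most $O(\log m)$ eigenvalues of $G_S$ are below $t_0$, and $\|G_S\|=O(\log m)$.*

*(iii) $\operatorname{tr}G_S^{-1}=d/(1-\rho)+1/g_1(S)+o(d+m^\beta)$.*

*Proof.* Gaussian concentration and a union bound show that, w.h.p., an $L$-Lipschitz function of $Z_S$ is within $2L\sqrt{s\log(em)}$ of its median for all blocks. The vector of singular values is $1$-Lipschitz in the Frobenius norm.

The function $T_S$ is therefore $2t_0^{-3/2}\sqrt{d/s}$-Lipschitz. The Marchenko–Pastur law is supported above $t_0$ and has inverse moment $1/(1-\rho_\infty)$. So the median of $T_S$ is $(1+o(1))d/(1-\rho)$, which proves (i).

The function $\big(\sum_k(2\sqrt{t_0}-\sqrt{g_k})_+^2\big)^{1/2}$ is $s^{-1/2}$-Lipschitz. Its median is eventually zero, since $g_1\to9t_0$ in probability for a fixed block. Its square is thus $O(\log m)$ for all blocks, and each eigenvalue below $t_0$ contributes at least $t_0$ to that square. Likewise $\sqrt{g_d}$ is $s^{-1/2}$-Lipschitz with bounded median. This proves (ii).

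By (ii) and Lemma 1 with $\tau=4$, the eigenvalues below $t_0$ other than $g_1$ contribute $O(m^{\beta/2}\log m)$ to the trace. This is $o(d+m^\beta)$, because $\log m=o(\sqrt d)$. Together with (i), this proves (iii). ∎

### Analysis via Majorization

The blocks compete for rows, so they cannot all be as ill-conditioned as the worst single block. This competition produces the factor $1/(\beta+1)$ in $c_\star$.

**Lemma 6.** *Let $m\to\infty$ and fix $\theta>0$. W.h.p. every partition satisfies*

$$\frac1m\sum_i\frac1{g_1(S_i)}\le(1+o(1))\,e^{\beta\theta}c_\star m^\beta.$$

*Proof.* By Chen and Dongarra (2005, Lemma 3.3), the density of $\lambda_{\min}(Z_S^TZ_S)$ at $x$ is at most

$$\frac{2^{(s-d-1)/2}\,\Gamma(\frac{s+1}2)}{\Gamma(\frac d2)\,\Gamma(s-d+1)}\,x^{(s-d-1)/2}.$$

Integration and Stirling's formula give $\mathbb P(g_1(S)\le t)\le s^C(\kappa t)^{(s-d)/2}$ for $t\le1/\kappa$.

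Put $U_S=-\beta^{-1}\log(\kappa g_1(S))$. Since $(s-d)/2=s/\beta$, we have $\mathbb P(U_S\ge u)\le s^Ce^{-su}$ for $u\ge0$. Hence $\mathbb Ee^{(s-1)U_S}\le s^{C+1}$.

The number of ordered $j$-tuples of disjoint blocks is at most $\prod_{i=0}^{j-1}(e(m-i))^s$, and disjoint blocks are independent. By Markov's inequality, the probability that the $U$-values of some such tuple sum to more than

$$\sum_{i=0}^{j-1}\big[\log(e(m-i))+\theta\big]$$

is at most $(em\,s^{C+1}e^{-(s-1)\theta})^j$. The sum of these bounds over $j\ge1$ tends to zero.

So w.h.p., for every partition, the sequence $(U_{S_i})_{i\le m}$ is weakly majorized by $(\log(er)+\theta)_{r\le m}$. Weak majorization orders the sums of any increasing convex function. Applying this to $u\mapsto\kappa e^{\beta u}$ gives

$$\sum_i1/g_1(S_i)\le\kappa e^{\beta\theta}\sum_{r=1}^m(er)^\beta,$$

and the lemma follows. ∎

### Analysis via Planting

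To match Lemma 6, we show that an ill-conditioned block can be hidden among Gaussian rows almost without changing their joint law. We allow a block size $p$ different from $s$. Let $\kappa_p$ and $\beta_p$ be the values of $\kappa$ and $\beta$ at the aspect ratio $\varrho=d/p$, and put

$$t_p(r)=\kappa_p^{-1}(er)^{-\beta_p}.$$

**Lemma 7.** *Fix $\theta>0$. Let the integers $p,r$ satisfy $d/p\to\rho_\infty$, $r\to\infty$ and $r\le d^{O(1)}$. Let $\mathbb P$ be the standard Gaussian law on $\mathbb R^{rp\times d}$. For large $d$ there is a law $\mathbb Q$ of a pair $(Z,S)$, with $|S|=p$, such that:*

*(i) $\lambda_{\min}(Z_S^TZ_S)\le e^{2\theta}p\,t_p(r)$;*

*(ii) given $S$, the other rows are independent standard Gaussian vectors;*

*(iii) the marginal law of $Z$ satisfies $\chi^2(\mathbb Q_Z\|\mathbb P)\le C_2/r$, where $C_2$ depends only on $\rho_\infty$.*

*Proof.* Put

$$q=p-d,\qquad a=e^\theta t_p(r)\,p/q,\qquad\omega=1/a-1,\qquad\eta=(\log r)^{-1/2}.$$

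Then $\sqrt a\asymp r^{-1/(1-\varrho)}$, so $r\sqrt a\to0$. The definition of $\kappa_p$ gives

$$q\log\frac q{epa}+d\log\frac dp=2p\log(er)-\theta q. \tag{8}$$

The *spiked law* draws a uniform unit vector $u$ and then independent rows from $N(0,I-(1-a)uu^T)$. For a set $A$ of $\ell$ rows, its density with respect to the standard Gaussian law is

$$\mathcal L(Z_A)=a^{-\ell/2}\,\mathbb E_u\exp\big(-\tfrac\omega2\|Z_Au\|^2\big).$$

Call $Z_S$ *good* if it satisfies (i) and if

$$\mathcal L(Z_A)\le\Phi_j:=a^{j/2}(er)^pe^{-\theta q/4}\quad\text{for all $A\subseteq S$ with $|A|=p-j$, $j\le\eta p$.} \tag{9}$$

Under $\mathbb Q$, the set $S$ is uniform, $Z_S$ has the spiked law conditioned on being good, and the other rows are independent standard Gaussian vectors. Properties (i) and (ii) are immediate. We prove (iii) in three steps.

*Step 1: a spiked block is good with probability $1-e^{-\Omega(p)}$.* Fix $A$ with $\ell=|A|=p-j$ and $j\le\eta p$. By rotation invariance we may take $u$ to be the first coordinate vector. Then $Z_A=[\sqrt a\,\nu,\ Y]$, where $\nu\in\mathbb R^\ell$ and $Y\in\mathbb R^{\ell\times(d-1)}$ are standard Gaussian. Let $h\sim\chi^2_{\ell-d+1}$ be the squared distance from $\nu$ to the column space of $Y$.

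Fix a small $\zeta>0$. With probability $1-e^{-\Omega(p)}$, uniformly in $j$,

$$|h-q|\le\zeta p,\qquad\|\nu\|^2\le2p,\qquad\lambda_{\min}(Y^TY)\ge cp,$$

$$\log\det(Y^TY)\ge p\log p-q\log q-d-\zeta p.$$

The first three are standard Gaussian tail bounds. The last follows from Markov's inequality, because $\mathbb E\det(Y^TY)^{-1}=\prod_{i=2}^d(\ell-i)^{-1}$ and $\sum_{i=2}^d\log(\ell-i)=\int_q^p\log x\,dx+o(p)$.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $Z_A^TZ_A$. Block inversion gives

$$\frac1{ah}\le\frac1{\lambda_1}\le\frac{1+a\|Y^\dagger\nu\|^2}{ah}+\|(Y^TY)^{-1}\|.$$

Thus $(1-O(a))ah\le\lambda_1\le ah$. For $A=S$ and small $\zeta$, we get $\lambda_1\le e^\theta aq$, which is (i).

Let $N=I+\omega(Z_A^TZ_A-\lambda_1I)\succ0$. By interlacing,

$$\det N\ge\omega^{d-1}(1-O(a))^d\det(Y^TY).$$

Restrict the integral $\int e^{-x^TNx/2}dx$ to the unit ball, and use that the integrand decreases along rays. This gives

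$$\mathbb E_ue^{-u^TNu/2}\le2^{d/2}\,\Gamma(\tfrac d2+1)(\det N)^{-1/2}.$$

Now $\mathcal L(Z_A)=a^{-\ell/2}e^{(1-\omega\lambda_1)/2}\,\mathbb E_ue^{-u^TNu/2}$. Since $a\to0$ and $\log(1/a)=o(p)$, Stirling's formula yields

$$\begin{aligned}2\log\mathcal L(Z_A)&\le(\ell-d)\log\tfrac1a-q+d\log\tfrac de-(p\log p-q\log q-d)+2\zeta p+o(p)\\&=j\log a+q\log\frac q{epa}+d\log\frac dp+2\zeta p+o(p).\end{aligned}$$

By (8), this is at most $2\log\Phi_j$ if $\zeta$ is small enough. There are only $e^{o(p)}$ sets $A$ in (9), so a union bound completes the step.

*Step 2: second moments without conditioning.* Let $u,u'$ be independent uniform unit vectors and put $\alpha=\langle u,u'\rangle^2$, which has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. A Gaussian integral gives

$$J_\ell:=\mathbb E_{\mathbb P}\mathcal L(Z_A)^2=\mathbb E\big(1-(1-a)^2\alpha\big)^{-\ell/2}.$$

The function $x\,\mathrm B(\frac12,x)=\sqrt\pi\,\Gamma(x+1)/\Gamma(x+\frac12)$ is increasing. Hence

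$$J_\ell\le\frac{\mathrm B(\frac12,\frac{d-1-\ell}2)}{\mathrm B(\frac12,\frac{d-1}2)}\le\frac{d-1}{d-1-\ell}\qquad(\ell\le d-2). \tag{10}$$

Since $1-(1-a)^2\alpha\ge a$, it follows that for all $\ell\le p$,

$$J_\ell\le d\,a^{-(\ell-d+2)_+/2}\le e^{O(p)}r^{(\ell-d)_+/(1-\varrho)}. \tag{11}$$

*Step 3: summing over overlaps.* Let $\tilde{\mathcal L}=\mathcal L\cdot\mathbf 1\{\text{good}\}$. By Step 1, $\mathbb E_{\mathbb P}\tilde{\mathcal L}=1-e^{-\Omega(p)}$. For independent uniform $p$-subsets $S,S'$ of $[rp]$,

$$1+\chi^2(\mathbb Q_Z\|\mathbb P)=\frac{\mathbb E_{S,S'}\mathbb E_{\mathbb P}\big[\tilde{\mathcal L}(Z_S)\tilde{\mathcal L}(Z_{S'})\big]}{(\mathbb E_{\mathbb P}\tilde{\mathcal L})^2}.$$

Let $A=S\cap S'$ and $\ell=|A|$. Given $Z_A$, the two factors are independent, and each has conditional mean at most $\mathcal L(Z_A)$. So the inner expectation is at most $J_\ell$. If $\ell=p-j$ with $j\le\eta p$, both factors vanish unless $\mathcal L(Z_A)\le\Phi_j$. In that case the inner expectation is also at most $\Phi_j$. We split the numerator into three ranges.

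- *Small overlaps, $\ell\le d/2$.* Since $\mathbb E\ell=p/r$, (10) bounds their contribution by $1+\frac{p/r}{d/2-1}$.

- *Intermediate overlaps, $d/2<\ell<(1-\eta)p$.* Overlap $\ell$ has probability at most $2^pr^{-\ell}$. The exponent $-\ell+(\ell-d)_+/(1-\varrho)$ is at most $-d/2$ if $\ell\le d$, and equals $-\varrho(p-\ell)/(1-\varrho)\le-\eta d$ otherwise. By (11), the contribution is at most $e^{O(p)}r^{-\eta d}$. This is at most $e^{-p}$ for large $d$, since $\eta\log r\to\infty$.

- *Large overlaps, $\ell=p-j$ with $j\le\eta p$.* The probability is
$$\binom pj\binom{(r-1)p}j\Big/\binom{rp}p\le r^j(er)^{-p}e^{o(p)}.$$
Multiplying by $\Phi_j$ gives $(r\sqrt a)^je^{-\theta q/4+o(p)}$. The sum over $j$ is $e^{-\Omega(p)}$.

Since $e^{-\Omega(p)}=o(1/r)$, property (iii) follows. ∎

Lemma 7 produces one bad block. It cannot simply be iterated in total variation, because the available errors $O(r^{-1/2})$ add up to $O(\sqrt m)$. Instead we plant slightly oversized blocks and track how many rows they lose.

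**Lemma 8.** *Let $m\to\infty$ and fix $\theta>0$. W.h.p. some partition satisfies*

$$\frac1m\sum_i\frac1{g_1(S_i)}\ge(1-o(1))\,e^{-2\theta}c_\star m^\beta.$$

*Proof.* Put $p=\lceil(1+d^{-1/4})s\rceil$, $m'=\lfloor n/p\rfloor$ and $r_0=\lceil\sqrt m\rceil$. Then $m'-r_0=(1-o(1))m$.

For $r_0\le r\le m'$ and a matrix $Z$ with $rp$ rows, define the deficit

$$F_r(Z)=\min\sum_{i=r_0+1}^r(p-|A_i|).$$

The minimum is over disjoint, possibly empty, row sets with

$$|A_i|\le p,\qquad\lambda_{\min}(Z_{A_i}^TZ_{A_i})\le e^{2\theta}p\,t_p(i).$$

Deleting a row from a set preserves these constraints. So changing one row of $Z$ changes $F_r$ by at most one, and the Efron–Stein inequality gives $\operatorname{Var}_{\mathbb P}F_r\le rp$.

Lemma 7 holds along every admissible sequence $r$, hence uniformly for $r_0<r\le m'$. Under its law $\mathbb Q$ we may take $A_r=S$, and the remaining rows are standard Gaussian. Therefore $\mathbb E_{\mathbb Q}F_r\le\mathbb E_{\mathbb P}F_{r-1}$. By Cauchy–Schwarz,

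$$\mathbb E_{\mathbb P}F_r\le\mathbb E_{\mathbb Q}F_r+\sqrt{\chi^2(\mathbb Q_Z\|\mathbb P)\operatorname{Var}_{\mathbb P}F_r}\le\mathbb E_{\mathbb P}F_{r-1}+\sqrt{C_2p}.$$

Since $F_{r_0}=0$, we obtain $\mathbb E_{\mathbb P}F_{m'}\le m\sqrt{C_2p}$.

Take a minimizing family for the first $m'p$ rows of the sample. At most $F_{m'}/(p-s)$ of its sets have fewer than $s$ rows. This bound has expectation $O(md^{-1/4})$, so it is $o(m)$ w.h.p. Trim each of the other sets to $s$ rows, and complete them arbitrarily to a partition.

Since $|\beta_p-\beta|\log(em)\to0$, the block obtained from $A_i$ satisfies, uniformly in $i$,

$$\frac1{g_1}\ge\frac s{e^{2\theta}p\,t_p(i)}=(1-o(1))\,e^{-2\theta}\kappa(ei)^\beta.$$

This holds for all but $o(m)$ indices $i\in[m]$. Summing over them proves the lemma. ∎

### Main Theorem

**Theorem 9 (Exact Worst Case).** *Under (6), for any $M\succ0$,*

$$\frac{\max_\Pi P_{\rm dc}(\Pi)/R_{\rm erm}}{\frac1{1-\rho}+c_\star(\rho)\,m^{2/(1-\rho)}/d}\to1\qquad\text{and}\qquad(1-\rho)\min_\Pi\frac{P_{\rm dc}(\Pi)}{R_{\rm erm}}\to1$$

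*in probability. In particular, the ratio of the worst to the best prediction error tends to one if and only if $m=o(d^{(1-\rho)/2})$.*

*Proof.* By (7) and Lemma 5(iii), w.h.p. every partition satisfies

$$\frac{P_{\rm dc}(\Pi)}{R_{\rm erm}}=\frac1{1-\rho}+\frac1{md}\sum_i\frac1{g_1(S_i)}+o\Big(1+\frac{m^\beta}d\Big).$$

Passing to subsequences, we may assume that $m$ is bounded or tends to infinity. If $m$ is bounded, the middle term is $O(1/d)$ by Lemma 1. If $m\to\infty$, apply Lemmas 6 and 8 and let $\theta\downarrow0$. This proves the first limit.

By Lemma 5(i), every partition has ratio at least $(1-o(1))/(1-\rho)$ w.h.p. For a fixed partition, the ratio is nonnegative and has the inverse Wishart mean $s/(s-d-1)$. These two facts force it to converge in probability to $1/(1-\rho_\infty)$, which proves the second limit. ∎

Since the adversary controls only a few directions, the driver can discount them. Suppose that $M$ is known, and change coordinates so that $M=I$. Let

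$$A_i=f(G_{S_i}),\qquad f(g)=\min\{g/t_0,1\},\qquad\hat w=\Big(\sum_iA_i\Big)^{-1}\sum_iA_i\tilde w_i.$$

To transmit $A_i$, machine $i$ only needs to send its eigenpairs below $t_0$.

**Corollary 10.** *Under (6), w.h.p. the following holds for every partition. Each machine sends $O(\log m)$ vectors, and the prediction error of $\hat w$ is at most $(1+o(1))R_{\rm erm}/(1-\rho)$.*

*Proof.* The message length follows from Lemma 5(ii). Put $\bar A=\frac1m\sum_iA_i$ and $F=\frac1m\sum_iA_iG_{S_i}^{-1}A_i$. The estimator is unbiased, with prediction error $\frac{\sigma^2}n\operatorname{tr}(\bar A^{-2}F)$.

Since $f(g)^2/g\le1/\max\{g,t_0\}$, we have $\|F\|\le1/t_0$. For the same reason, Lemma 5(i) gives $\operatorname{tr}F\le(1+o(1))d/(1-\rho)$.

Next, $\bar A\preceq I$, and Lemma 5(ii) gives $\operatorname{tr}(I-\bar A)=O(\log m)$ and $G_{S_i}\preceq O(\log m)A_i$. Because $d/n\le\frac12$, we have $G\succeq cI$ w.h.p., so $\|\bar A^{-1}\|=O(\log m)$. Therefore

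$$\operatorname{tr}(\bar A^{-2}F)\le\operatorname{tr}F+2\|F\|\,\|\bar A^{-1}\|^2\operatorname{tr}(I-\bar A)=\operatorname{tr}F+O(\log^3m),$$

and the last term is $o(d)$. ∎

## Conclusions and Future Work

In high dimension, the DC method needs no random partition as long as the number of machines is moderate. With enough samples per machine, every partition meets the $1+\epsilon$ guarantee up to $m\asymp\sqrt{\epsilon d_\gamma}$. For Gaussian least squares with $d/\rho$ samples per machine, the threshold is $d^{(1-\rho)/2}$, and (3) gives the worst-case risk on both sides of it.

The exact constant is proved only for Gaussian features, $\gamma=0$, and $\rho$ bounded away from zero and one. Its value in the other regimes is open. Also, Lemma 8 is an existence proof, while the efficient sorting rule of Theorem 4(c) guarantees only the exponent $2$. We do not know whether a polynomial-time adversary can reach the exponent $2/(1-\rho)$.
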